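# The Price of Confounded States for Learning Without State-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to learn a Markovian decision process (MDP) is well understood, but that theory stops applying once two states share an observation. We study partially observable MDPs with $M$ observations, at most $k$ of which are ambiguous, each concealing at most $n$ states. The goal is the average payoff of the best memory-less stochastic policy. Fix $k$ and the number $A$ of actions, and let $\tau$ be the time scale of the problem. If the agent is told which observations are ambiguous, its minimax regret over a long run of $T$ steps is $\sqrt{\tau MT\min\{n,\sqrt\tau\}^{k(A-1)}}$, up to logarithmic factors. If it is not told, and $n$ is bounded, the rate is $\sqrt{\tau MT\min\{M^k,\tau\}}$. Thus one confounded pair of states is essentially free in a known place, and multiplies the learning time by $\min\{M,\tau\}$ in an unknown place. The upper bounds need no identifiability condition. They are attained by a polynomial-time algorithm that never estimates a hidden state.

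## 1 INTRODUCTION

Sensors are often adequate almost everywhere. A robot may recognize every place in a building except for a few corridors that look alike, and its designer may not know which corridors these are. Such a task is a partially observable MDP (POMDP), although it differs from an MDP in only a few places.

Singh, Jaakkola and Jordan (1994) asked whether reinforcement learning (RL) degrades gracefully as a task becomes less Markovian. They showed that a single confounded pair can ruin the return of conventional algorithms. They proposed a different target, the memory-less stochastic policy with the best average payoff. This leaves a quantitative question open. How much harder is that target to learn than the optimal policy of an MDP, as a function of the amount of confounding?

We answer with matching upper and lower bounds in the two cases shown below. Put
$$\nu=\min\{n,\sqrt\tau\},\qquad K=\nu^{k(A-1)}.$$
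For fixed $k$ and $A$, large $T$, and up to logarithmic factors, the rates are as follows.

| Problem | Minimax regret |
|---|---|
| MDP (previously known) | $\sqrt{\tau MT}$ |
| Ambiguous observations known, any $n$ | $\sqrt{\tau MKT}$ |
| Ambiguous observations unknown, $n$ bounded | $\sqrt{\tau MT\min\{M^k,\tau\}}$ |

We also prove that regret $\tau M\sqrt{KT}$ is attainable for every $n$ and every $T$ when the ambiguous observations are unknown. So the agent need not pay for trying each of the roughly $M^k$ possible locations.

The cost of learning therefore does degrade gracefully. It grows polynomially with the number of states behind an observation, and it stops growing at $n=\sqrt\tau$.

## 2 PREVIOUS APPROACHES

Policy improvement and gradient methods find locally optimal memory-less policies (Jaakkola *et al.*, 1995; Baxter and Bartlett, 2001). Global optimization is NP-hard in general (Vlassis *et al.*, 2012). Global search by reusing trajectories comes with sample bounds exponential in the horizon (Kearns *et al.*, 1999; Peshkin and Shelton, 2002), and unrestricted POMDPs do require exponentially many samples (Krishnamurthy *et al.*, 2016).

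The closest regret bound for our target is that of Azizzadenesheli *et al.* (2016). It requires the states to have linearly independent observation distributions, which one confounded pair violates. Other polynomial guarantees assume that a few observations reveal or decode the state (Liu *et al.*, 2022; Efroni *et al.*, 2022). All of these approaches rely on recovering the hidden state, at least statistically. Treating the observations as aggregated states avoids this, but leaves a term linear in $T$ in the regret bound (Dong *et al.*, 2019).

For MDPs, the minimax rate is due to Jaksch *et al.* (2010) and Zhang and Ji (2019). Zamir *et al.* (2026) obtain $\sqrt{\tau MT}+\tau M^2$ for fixed $A$, which is the form that our first upper bound takes at $K=1$. On the algebraic side, Müller and Montúfar (2022) showed that the payoff is a rational function of the policy, with degree bounded by the number of states behind the relevant observations. We use positivity of the coefficients to turn a degree bound of this kind into a statistical one. To our knowledge, minimax rates in terms of the amount of confounding are new.

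Several of our tools are borrowed:

- Excursions are options in the sense of Sutton *et al.* (1999).
- The monotone variance bonus follows Zhang *et al.* (2021), and the self-bounding variance argument follows that line of work, including Zamir *et al.* (2026).
- Regression at several levels of precision follows Zhao *et al.* (2023), and determinant doubling follows Abbasi-Yadkori *et al.* (2011).
- Detecting ambiguous observations through overestimated values goes back to Whitehead and Ballard (1991).

## 3 PROBLEM FORMULATION

The environment is a finite MDP with $A\ge2$ actions and payoffs in $[0,1]$. The agent sees its payoffs and an observation $X(s)$ of the state $s$. The observation lies in a set $\mathcal X$ of size $M$. Noisy sensors are covered by including the sensor reading in the state.

Let $\Pi$ be the set of stationary memory-less stochastic policies. We suppose that each $\pi\in\Pi$ produces a single recurrent class. It then has an average payoff $\Lambda^\pi$ and relative values satisfying
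$$V^\pi(s)=\sum_a\pi(a|X(s))\Big[R^a(s)-\Lambda^\pi+\sum_{s'}P^a(s,s')V^\pi(s')\Big].\tag{1}$$
Let $\pi^*$ attain $\Lambda^*=\max_\Pi\Lambda^\pi$. Fix $k\ge1$, $n\ge2$ and $\tau\ge2$.

**Assumption 1:** There is a set $U$ of at most $k$ *ambiguous* observations, each belonging to at most $n$ states. Every other observation belongs to exactly one state. The value $n=\infty$ is allowed and imposes no bound.

**Assumption 2:** The relative values satisfy $\max V^{\pi^*}-\min V^{\pi^*}\le\tau$. From any state and under any $\pi\in\Pi$, the expected number of steps before an observation outside $U$ appears is at most $\tau$.

If $U\neq\mathcal X$, the ergodicity assumption of Singh *et al.* (1994) makes $\tau$ finite. A discounted problem, recast with observable restarts, has $\tau=O(1/(1-\gamma))$.

The agent knows $M,A,k,n,\tau,T$ and follows a single trajectory. Its regret is $T\Lambda^*-E\sum_{t\le T}r_t$. Let $\mathcal R_{\rm told}$ and $\mathcal R_{\rm untold}$ be the smallest worst-case regrets attainable when $U$ is, and is not, given to the agent. The learning algorithm may use unlimited memory.

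Constants depend only on $k$ and $A$. We write $u\lesssim v$ for $u\le C(\log T)^Cv$.

### 3.1 WHAT MUST EVERY LEARNER PAY?

**Theorem 1:** Write $k=k_1+k_2$ with integers $k_1,k_2\ge0$, and let
$$K'=M\min\{M^{k_1},\tau\}\,\nu^{k_2(A-1)}.$$
If $M\ge C$, $\tau\ge C\log M$ and $T\ge\tau K'$, then $\mathcal R_{\rm untold}\gtrsim\sqrt{\tau K'T}$. For $k_1=0$ the same bound holds for $\mathcal R_{\rm told}$.

**Proof:** *The environment.* Each location below is one observation. The agent starts at the root of a binary tree with $L\in(M/8,M/4]$ leaves, and its actions select a leaf. It then passes through $k$ stations.

- The first $k_1$ stations are layers of $J=\lfloor\min\{M/(4k),\tau^{1/k_1}\}\rfloor$ *gates*. (Put $J=1$ if $k_1=0$.) A layer is entered at a uniformly random gate. Action 1 moves on, and any other action returns to the root.
- The last $k_2$ stations are *rooms*. Each step in a room moves on with probability $1/\ell$, whatever the action.

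Moving on from the last station is a *gamble*, which leads to a good state or a bad state. These pay 1 and 0 per step, respectively, and return to the root with probability $8/\tau$ per step. All other payoffs are $1/2$. Any unused observations lead to the root.

A *key* $\kappa$ specifies a leaf, one gate in each layer, and a vector $q$ for each room. A passage is *live* if it starts from the key leaf, uses only key gates, and passes the test in each room. The gamble leads to the good state with probability $1/2+\epsilon$ on a live passage, and with probability $1/2$ otherwise. Only the key gates and the rooms need hidden state, and a key gate needs two states.

*The test.* Let $w=\lfloor c_0\nu\rfloor$ for a small constant $c_0$. If $w=0$, take $\ell=1$ and omit the test. Otherwise take $\ell=2^AAw^2$, and let $q_a\in\{1/(Aw),\dots,w/(Aw)\}$ for $a<A$.

The test has stages $a=1,\dots,A-1$, whose lengths are independent and geometric with mean $w^2$. In stage $a$ a hidden counter starts at zero. At each step it changes by
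$$\mathbf 1\{\text{action}=a\}-\mathbf 1\{u\le q_a\},$$
where $u$ is a fresh uniform variable on $[0,1]$. The test is passed if the counter stays in $[-w,w]$ and all stages finish before the room is left.

For small $c_0$, a room has $(A-1)(2w+1)+2\le n$ states, or two states if there is no test. The root is reached from every state within $\tau/2$ expected steps. Both assumptions therefore hold.

*A good policy.* Go to the key leaf, move on only at key gates, and use the action probabilities $q$ in each room. The counter is then a martingale with variance at most $1/2$ per step. By Kolmogorov's inequality, each stage succeeds with probability at least $1/2$. The room is left too early with probability at most $(A-1)w^2/\ell\le2^{-A}$. Each test is thus passed with probability at least $2^{-A}$.

Since $J^{k_1}\le\tau$, the expected time between gambles is $O(\tau\log M)$. The renewal-reward theorem gives
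$$\Lambda^*\ge\tfrac12+c_1\epsilon/\log M.\tag{2}$$

*One gamble tries few keys.* Let $\alpha_\kappa$ be the probability under key $\kappa$ that a passage is live, given the visible history up to its gamble. Put
$$H=LJ^{k_1}\big(w/\log(ew)\big)^{k_2(A-1)},$$
with the last factor omitted if $w=0$. Then $M/8\le H\le K'$ and $H\gtrsim K'$. We claim that the average of $\alpha_\kappa$ over keys is at most $C/H$, for every history.

Only keys with the matching leaf and gates contribute. In a room, the visible history is independent of the uniforms and the stage lengths. Fix the action sequence, extend it arbitrarily, and condition on the stage lengths.

To pass a stage of length $t$, the number of its $t$ uniforms below $q_a$ must be within $w$ of a fixed integer. This confines $q_a$ to an interval made of at most $2w+1$ spacings, each of mean length $1/(t+1)$. The expected number of grid values that pass is therefore at most $1+Aw(2w+1)/(t+1)$.

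Different stages use independent uniforms, so these bounds multiply. Averaging over the independent geometric lengths gives a factor $O(\log(ew))$ per stage. This proves the claim.

*Change of measure.* Let $a_\kappa$ be the sum of $\alpha_\kappa$ over all gambles in $T$ steps. Let $P_0$ be the law of the visible history when $\epsilon=0$, which is the same for all keys. Under every law considered, the number of gambles is dominated by $1+\mathrm{Bin}(T,8/\tau)$. Hence $Ea_\kappa^2\le C(T/\tau)^2$, and by the claim some key has $E_0a_\kappa\le CT/(\tau H)$.

For $\epsilon\le1/4$, the chain rule gives $\mathrm{KL}(P_0\|P_\kappa)\le4\epsilon^2E_0a_\kappa$. Squared Hellinger distance is at most KL divergence, so Cauchy–Schwarz yields
$$E_\kappa a_\kappa\le E_0a_\kappa+\sqrt{2(E_0a_\kappa^2+E_\kappa a_\kappa^2)\,\mathrm{KL}}\le\frac{CT}{\tau}\Big(\frac1H+\epsilon\sqrt{\frac T{\tau H}}\Big).$$

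The learner's expected payoff exceeds $T/2$ by at most $(\epsilon\tau/8)E_\kappa a_\kappa$. Take $\epsilon=c_2\sqrt{\tau H/T}/\log M$. For small $c_2$ and $M\ge C$, this excess is at most $c_1\epsilon T/(2\log M)$. By (2), the regret is at least a constant times $\sqrt{\tau HT}/\log^2M$.

When $k_1=0$, the set $U$ consists of the rooms and is the same for all keys. □

## 4 EVALUATING AN EXCURSION

We now turn to upper bounds. These are trivial unless $T\ge\max\{\tau M,A\}$, which we assume. Put $m=2\lceil14\log T\rceil$.

At each step the agent declares a *tick* with probability $1/\tau$, independently of everything else. It declares a tick to be a *hit* with probability equal to that step's payoff. Ticks and hits replace time and payoff.

Let $S$ be a set of at most $k$ observations. A *rule* $\theta$ assigns an action distribution to each observation in $S$.

- An *$S$-run* follows $\theta$ until an observation $y\notin S$ appears. If its $m$th tick occurs no later than that step, it stops after that tick and is said to *time out*.
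- An *$S$-excursion* from $(x,a)$, where $x\notin S$, is the same except that it begins with one step of action $a$ at $x$.

The *summary* of a run or excursion lists the set of observations at which $\theta$ was used, the numbers $i$ of ticks and $j$ of hits, and either the exit $y$ or the fact of a time-out.

We parametrize positive rules by their log-odds $\omega_{X,a}=\log[\theta(a|X)/\theta(A|X)]$ for $a<A$. Let $\rho=1/(9k2^km^2\nu)$. The next fact says that rules need only be resolved at scale $\rho$, however many steps the run lasts.

**Fact 1:** Fix a starting state, and consider an $S$-run or $S$-excursion with tick limit $m$ or less. Let $F$ be a function of its summary with $|F|\le1$, and let $\omega^0$ be real.

(a) $E_\omega F$ extends analytically to the complex polydisc $\|\omega-\omega^0\|_\infty<\rho$, where its modulus is at most 3.

(b) If $F\ge0$, $\omega$ is real and $\|\omega-\omega^0\|_\infty\le\rho$, then $E_\omega F\le6(E_{\omega^0}F+e^{-m})$.

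**Proof:** On the closed polydisc, $\sum_a\theta(a|X)=1$ and $|\theta(a|X)/\theta^0(a|X)-1|\le3\rho$.

Suppose first that $\nu=n$. The hidden state, the set visited so far, and $(i,j)$ form an absorbing Markov chain with at most $n'=kn2^km^2$ transient states. The initial step of an excursion only fixes its starting distribution.

We use the forest formula (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3). A forest chooses one outgoing arrow at each transient state, without creating a cycle. Its weight is the product of the chosen transition probabilities. The probability of absorption at $o$ from $s$ is the total weight of the forests leading $s$ to $o$, divided by the total weight of all forests.

Each transition probability is a nonnegative linear combination of entries of $\theta$. Passing from $\theta^0$ to $\theta$ multiplies it by a number within $3\rho=1/(3n')$ of 1. Each forest weight is thus multiplied by a number within $e^{1/3}-1<1/2$ of 1. So the denominator does not vanish, and every absorption probability satisfies $|p(\omega)|\le3p(\omega^0)$. Both claims follow.

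Suppose next that $\nu=\sqrt\tau$, so that $3\rho\le1/(m\sqrt\tau)$. The likelihood ratio of the run is $\Psi=\prod(1+u_t)$. Under $\theta^0$, even given all the ticks, the $u_t$ are conditionally centered and bounded by $3\rho$.

The time $\ell$ of the $m$th tick satisfies $Ee^{z\ell}\le(1-\tau z)^{-m}$ for $0\le z<1/\tau$. Therefore $E|\Psi|^2\le Ee^{9\rho^2\ell}\le2$. The polynomials $E_{\omega^0}[\Psi F\mathbf 1\{\ell\le t\}]$ in $\theta$ then converge uniformly as $t\to\infty$, which proves (a).

For real $\omega$, Hoeffding's lemma gives $E\Psi^m\le Ee^{9\rho^2m^2\ell/2}\le2^m$. Hölder's inequality gives $E_\omega F\le2(E_{\omega^0}F)^{1-1/m}$, which implies (b). □

Let $\Theta$ be the set of action distributions whose entries are positive multiples of $T^{-2}$. Cover their log-odds by $G\lesssim\nu^{A-1}$ disjoint cubes of side $\rho$. A *cell* $c$ for $S$ chooses one cube for each observation in $S$. A *block* is a tuple $b=(x,a,S,c)$ with $x\notin S$.

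The *record* of an $S$-excursion is $(y,i,j)$ if it visits all of $S$ and does not time out. Otherwise the record is *void*. There are at most $Mm^2$ non-void records, and all functions of records are taken to be zero on the void one.

If $x\notin U$, then $x$ determines the state. The record then has a law $P_{b,\theta}$ that does not depend on the past. Let $p_b$ be the probability of a non-void record when $\theta$ is the center of the cell.

**Fact 2:** For fixed $x\notin U$ and $a$, the sum of $p_b$ over blocks with $|S|=r$ is at most $G^r$. Hence the sum over all blocks with $x\notin U$ is $\lesssim MK$.

**Proof:** Give every observation the center of an independent, uniformly random cube. A non-void record forces $S$ to be the set of the first $r$ distinct observations after the initial step. These events are disjoint for different $S$ of size $r$. Now average over the random policy. □

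### 4.1 WHAT CAN BE ESTIMATED?

A block receives at most $T$ samples $(\theta_t,o_t)$, where $\theta_t$ is an adaptively chosen rule in its cell and $o_t$ is the record. Put $\zeta=(\omega-\omega_{\rm center})/\rho$. Let $\phi(\theta)$ list the monomials in $\zeta$ of degree at most $m$ in each coordinate. Both its dimension and its norm are $\lesssim1$.

For each $N\in\{2,4,8,\dots\}$ with $N\le T$, the block keeps a matrix $\Sigma_N$, initially $T^{-2}I$. Writing $\phi_t=\phi(\theta_t)$, sample $t$ updates it by
$$\alpha_{t,N}=\min\Big\{1,\frac1{N\phi_t^\top\Sigma_N^{-1}\phi_t}\Big\},\qquad\Sigma_N\leftarrow\Sigma_N+\alpha_{t,N}\phi_t\phi_t^\top.$$
The *effective count* of a rule $\theta$ is the largest $N$ with $\phi(\theta)^\top\Sigma_N^{-1}\phi(\theta)\le1/N$. With this $N$, define
$$\mu_t=\alpha_{t,N}\,\phi_t^\top\Sigma_N^{-1}\phi(\theta),\qquad\hat P(o)=\max\Big\{0,\sum_t\mu_t\mathbf 1\{o_t=o\}\Big\}.$$
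If no $N$ qualifies, put $N=1$ and $\hat P=0$. We write $P=P_{b,\theta}$, and $PF$ for $\sum_oP(o)F(o)$.

**Fact 3:** Fix a family $\mathcal F$ of $T^{O(1)}$ functions bounded by $m$. With probability $1-O(T^{-2})$, for all blocks with $x\notin U$, at all times, and for all rules in the cell,
$$|\hat Pf-Pf|\lesssim\sqrt{Pf^2/N}+M/N\qquad\text{for }f\in\mathcal F,\tag{3}$$
$$|\hat PF-PF|\lesssim\sqrt{M\,PF^2/N}+M/N\qquad\text{for all }|F|\le m^2.\tag{4}$$

**Fact 4:** Each $\det\Sigma_N$ doubles $\lesssim1$ times. Assign to each sample of a block the effective count $N_t$ of its rule, computed at an earlier time since which none of the block's determinants has doubled. Then $\sum_t1/N_t\lesssim1$.

Both facts are proved in Appendix A. For $|f|\le m$, define the optimistic estimate
$$\overline P(f)=\min_{0<\lambda\le1/(2m)}\Big\{\hat P(f+\lambda f^2)+\frac\beta{\lambda N}\Big\}+\frac{\beta M}N,$$
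where $\beta=C(\log T)^C$ with $C$ sufficiently large.

**Fact 5:** $\overline P$ is monotone in $f$. On the event of Fact 3, for blocks with $x\notin U$,
$$\overline P(f)\ge Pf+\frac{\beta M}{2N}\quad(f\in\mathcal F),\qquad\overline P(f)-\hat Pf\lesssim\sqrt{\frac{Pf^2}N}+\frac MN\quad(|f|\le m).$$

**Proof:** The measure $\hat P$ is nonnegative, and $u+\lambda u^2$ is nondecreasing on $[-m,m]$. This gives monotonicity.

Applying (4) to $f^2$ gives $|\hat Pf^2-Pf^2|\le\frac12Pf^2+\beta_0M/N$, where $\beta_0\lesssim1$ is independent of $\beta$. The first inequality follows from this, from (3), and from $z\sqrt{Pf^2/N}\le\frac\lambda2Pf^2+z^2/(2\lambda N)$. The second follows by optimizing $\lambda$. □

## 5 OPTIMAL CONTROL

### 5.1 THE ALGORITHM

Let $\mathcal W$ be the family of candidates for $U$.

- In the told case, $\mathcal W=\{U\}$ and $B=MK$.
- In the untold case, $\mathcal W$ contains all sets of size at most $k$, and $B=M^{k+1}K$.

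In either case the algorithm uses $\lesssim B$ blocks. Put
$$R_0=\min\{\sqrt{MKT},\sqrt{BT/\tau}\}+MB,\qquad\Gamma=\beta'R_0,$$
where $\beta'\lesssim1$ is chosen in the proof.

Let $\mathcal G=\{0,1/T,\dots,1\}$. A *hypothesis* consists of $W\in\mathcal W$, a rule $\theta\in\Theta^W$, and a payoff rate $g\in\mathcal G$. For $h:\mathcal X\setminus W\to\mathcal G$ and $x\notin W$, define
$$f_{h,x}(y,i,j)=\big(j-gi+h(y)-h(x)\big)\mathbf 1\{y\notin W\}.$$
The *temporal difference* $\delta$ of a $W$-excursion is $j-gi+h(y)-h(x)$, or zero if it times out.

A $W$-excursion begins with an $S$-excursion for every $S\subseteq W$, and so supplies a record $o_S$ for each. At most one of these records is non-void with an exit outside $W$. Therefore
$$\delta=\sum_{S\subseteq W}f_{h,x}(o_S),\qquad\delta^2=\sum_{S\subseteq W}f_{h,x}(o_S)^2.\tag{5}$$
This decomposition lets different candidates $W$ share data. Let $b(S)$ be the block $(x,a,S,c)$ whose cell contains $\theta|_S$, and put
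$$\hat Q(x,a;h)=\sum_{S\subseteq W}\overline P_{b(S),\theta}(f_{h,x}).$$

We say that $h$ *supports* the hypothesis if $\max_a\hat Q(x,a;h)\ge0$ for all $x\notin W$. Raising $h$ away from $x$ cannot decrease $\hat Q(x,a;h)$. Supporting functions are thus closed under pointwise maximum, and if any exist there is a largest one.

The agent keeps two totals $Z_x$ and $Z'_x$ for each observation, initially zero. It works in phases, each as follows.

1. Consider the supported hypotheses whose set $W$ is unrefuted and contains every flagged observation. Choose one with the largest $g$, and take its largest supporting $h$. Freeze $\hat Q$ for the phase. If there is no such hypothesis, act arbitrarily from now on.
2. If the current observation is in $W$, perform a $W$-run.
3. Repeatedly perform a $W$-excursion from the current observation $x$, with an action satisfying $\hat Q(x,a;h)\ge0$. Give each record $o_S$ to its block. Add $-\delta$ to $Z_x$ and $-h(x)\delta$ to $Z_x'$. *Flag* $x$ if either total exceeds $\Gamma$.

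The phase ends after a time-out, after a flag, or when some determinant has doubled since the phase began.

A set is *refuted* once it contains all the observations of a stretch of consecutive $\theta$-steps, within one run or excursion, that carries $m/2$ ticks. In particular, a time-out refutes the current $W$.

For fixed $k$ and $A$ there are $T^{O(1)}$ hypotheses. To find the largest supporting function, start from $h\equiv1$ and repeatedly lower by $1/T$ a coordinate whose constraint fails. Reject the hypothesis if a coordinate would become negative. The algorithm thus uses polynomially many arithmetic operations.

### 5.2 HOW FAST DOES IT LEARN?

**Theorem 2:** Under Assumptions 1 and 2,
$$\mathcal R_{\rm told}\lesssim\sqrt{\tau MKT}+\tau M^2K,$$
$$\mathcal R_{\rm untold}\lesssim\sqrt{\tau MKT\min\{M^k,\tau\}}+\tau M^{k+2}K.$$

**Proof:** Both claims say that the regret is $\lesssim\tau R_0$. We may assume $\Gamma\le T/\tau$, since the regret is at most $T$.

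Let the run in progress at step $T$ be completed, which adds at most $m$ ticks. Index the excursions by $t$. Let $E_t$ condition on everything, including the hidden state, up to the first action of excursion $t$.

We work on an event of probability $1-O(T^{-2})$ on which the following hold:

- Fact 3 holds for the family $\mathcal F$ specified in Step 1.
- Freedman's inequality, stated in Appendix A, holds for each of the $O(M)$ martingales used below.
- The total number $I$ of ticks is $\lesssim T/\tau$.
- The set $U$ is not refuted during the first $T$ steps.

To justify the last item, start anywhere in $U$ under any rule. By Assumption 2 and Jensen's inequality, the agent leaves $U$ without a tick with probability at least $(1-1/\tau)^\tau\ge1/4$. So it stays for $m/2$ ticks with probability at most $(3/4)^{m/2}\le T^{-4}$.

There are at most $M$ flags and $|\mathcal W|$ time-outs. By Fact 4, the number $\Phi$ of phases satisfies $\Phi\lesssim MB$.

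*Step 1: reference functions.* The function $h$ depends on the data, and for a wrong $W$ there is no true value function with which to compare it. We construct a substitute.

For $x\notin U\cup W$, let $Q(x,a;h)=\sum_SP_{b(S),\theta}f_{h,x}$. By (5), this is the true mean of $\delta$. Fix a hypothesis, and fix boundary values in $\mathcal G$ on $U\setminus W$. Call a grid function $h'$ *admissible* if it takes these boundary values and, at each $x\notin U\cup W$,
$$h'(x)=0\quad\text{or}\quad\max_aQ(x,a;h')\ge0.$$
Admissible functions exist and are closed under maximum. Let $h^\circ$ be the largest.

There are at most $k$ boundary values, so there are only $T^{O(1)}$ such functions, and none depends on the data. Let $\mathcal F$ contain all the $f_{h^\circ,x}$, together with the functions $f_{h^*,x}$ of Step 4.

In each phase, take the $h^\circ$ whose boundary values are those of the chosen $h$. Then $\max\{h,h^\circ\}$ supports the hypothesis. Where it equals $h$, this follows from monotonicity. Where $h^\circ(x)>h(x)$, we have $x\notin U$ and $h^\circ(x)>0$, so it follows from admissibility and Fact 5.

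Since $h$ is the largest supporting function, $\Delta=h-h^\circ$ lies in $[0,1]$. It vanishes on $U\setminus W$. Moreover,
$$\Delta(x)>0\ \Longrightarrow\ Q(x,a;h^\circ)<1/T\ \text{ for all }a.\tag{6}$$
Otherwise, raising $h^\circ(x)$ by $1/T$ would preserve admissibility.

*Step 2: the error of an excursion.* Put $D=f_{h,x}-f_{h^\circ,x}$. Its realized value is $D_t=\Delta(y_t)-\Delta(x_t)$, or zero on a time-out, and it obeys the analogue of (5).

Let $x_t\notin U$. We have $\hat Q(x_t,a_t;h)\ge0$. Apply Fact 5 to $f=f_{h,x_t}$, inequality (3) to $f-D$, and inequality (4) to $D$. This gives
$$-E_t\delta_t\lesssim e_t:=\sum_{S\subseteq W}\Big(\sqrt{\frac{Pf^2}N}+\sqrt{\frac{M\,PD^2}N}+\frac MN\Big),\tag{7}$$
where $P$ and $N$ refer to $b(S)$. Define
$$\mathcal E=\sum_{t:\,x_t\notin U}e_t,\qquad\mathcal V=\sum_tE_t\delta_t^2,\qquad\mathcal V'=\sum_tE_tD_t^2.$$

Fact 4 gives $\sum_{t,S}1/N\lesssim B$. By Cauchy–Schwarz and (5), the three terms of (7) sum to $\lesssim\sqrt{B\mathcal V}$, $\sqrt{MB\mathcal V'}$ and $MB$, respectively.

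The first term has a second bound. Fact 1(b) gives $Pf^2\lesssim p_b+e^{-m}$, so Facts 2 and 4 give $\sum_{t,S}Pf^2/N\lesssim MK$. There are at most $2^kT$ pairs $(t,S)$, so the first term also sums to $\lesssim\sqrt{MKT}$. Thus
$$\mathcal E\lesssim\min\{\sqrt{MKT},\sqrt{B\mathcal V}\}+\sqrt{MB\mathcal V'}+MB.\tag{8}$$

By (7) and Freedman's inequality, at all times,
$$Z_x,\ Z_x'\lesssim\mathcal E+\sqrt{\mathcal V}+1\qquad(x\notin U).\tag{9}$$
The same bound holds for $\sum_{x\notin U}Z_x$ and for $\sum_{x\notin U}Z'_x$. For $x\in U$, the flagging rule ensures $Z_x,Z_x'\le\Gamma+m$.

*Step 3: the variances.* Use the identity $(v-u)^2=v^2-u^2+2u(u-v)$, and telescope within each phase. This gives
$$\sum_tD_t^2\le\Phi+2\sum_t\Delta(x_t)(-D_t).$$
Whenever $\Delta(x_t)>0$, we have $x_t\notin U$, and (6) and (7) give $-E_tD_t\lesssim e_t$. Freedman's inequality then gives $\mathcal V'\lesssim\Phi+\mathcal E+\sqrt{\mathcal V'}$. Hence $\mathcal V'\lesssim MB+\mathcal E$.

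Apply the same identity to $h$, and use $|j-gi|\le i\le m$. This gives
$$\sum_t\delta_t^2\le(2m+4)I+2\Phi+4\sum_xZ'_x.$$
Together with (9) and $\Gamma\le T/\tau$, it yields $\mathcal V\lesssim T/\tau+MB+\mathcal E$.

Substituting both bounds in (8) gives $\mathcal E\lesssim R_0+\sqrt{MB\mathcal E}$. Therefore $\mathcal E+\sqrt{\mathcal V}\lesssim R_0$.

None of these implied factors depends on $\beta'$. By (9), we can choose $\beta'$ so that no observation outside $U$ is ever flagged. We also obtain $\sum_xZ_x\lesssim R_0$.

*Step 4: the true hypothesis remains available.* Shift $V=V^{\pi^*}$ into $[0,\tau]$, and write $V(x)$ for its value at the state of $x\notin U$. By (1), some action $a$ at $x$ has one-step value at least $V(x)$.

Consider the $U$-excursion from $(x,a)$ under $\pi^*$. Its expected length is at most $m\tau$, so optional stopping gives
$$E\big[j-\Lambda^*i+V(s_{\rm end})/\tau-V(x)/\tau\big]\ge0.$$

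Round $V/\tau$ and $\Lambda^*$ down to the grid, obtaining $h^*$ and $g^*$. Replace $\pi^*|_U$ by a rule $\theta^*\in\Theta^U$ within $O(T^{-2})$ of it. This changes the law of the excursion by $O(m/T)$ in total variation. A time-out has probability at most $T^{-4}$. Hence $Q(x,a;h^*)\ge-O(m^2/T)$.

Fact 5 supplies slack at least $\beta/(2T)$, so $h^*$ supports $(U,\theta^*,g^*)$. The set $U$ is unrefuted and contains all flags. Every phase therefore finds a hypothesis with $g\ge\Lambda^*-1/T$.

*Step 5: the regret.* The regret equals $\tau$ times the expectation of
$$\Lambda^*\cdot(\text{number of ticks})-(\text{number of hits})$$
over the first $T$ steps. An excursion that does not time out contributes
$$\Lambda^*i-j\le i/T-\delta+h(y)-h(x).$$
The $h$ terms telescope within a phase. Initial runs and time-outs contribute $O(m)$ per phase. The total is $\lesssim R_0$, by the bounds on $\Phi$ and $\sum_xZ_x$. The exceptional event adds $O(\tau/T)$ to the regret. □

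Theorems 1 and 2 establish the table in Section 1, provided $M\ge C$ and $\tau\ge C\log M$. For the told case take $k_1=0$, and the bounds match once $T\ge\tau M^3K$. For the untold case with bounded $n$ take $k_1=k$, and they match once $T\ge\tau M^{2k+3}$.

### 5.3 MUST EVERY LOCATION BE TRIED?

The additive term $\tau M^{k+2}K$ comes from sampling every block. Fact 2 says that most blocks are rarely relevant, and the agent can ignore those.

**Theorem 3:** Under Assumptions 1 and 2, for every $T\ge2$,
$$\mathcal R_{\rm untold}\lesssim\tau M\sqrt{KT}.$$

**Proof:** Put $\eta=M\sqrt{K/T}$, which we may assume is at most 1. Redefine $B=MK/\eta$. Then $MB=\eta T=M\sqrt{KT}$ and $R_0\le2MB$. We modify the algorithm as follows.

- Only *open* blocks receive samples. Initially these are the blocks with $S=\emptyset$.
- Suppose one of the first $\lceil1/\eta\rceil$ samples of an open block $(x,a,S,c)$ with $|S|<k$ is non-void, with exit $y\ne x$. From the next phase on, open the $G$ blocks $(x,a,S\cup\{y\},c')$ in which $c'$ extends $c$.
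- Never open more than $\beta''K/\eta$ blocks with the same $x$, where $\beta''\lesssim1$.
- Define $\hat Q$ by summing over open blocks only, and adding $\beta\eta$.

The number of open blocks is $\lesssim B$. We need three further estimates. Each holds with probability $1-O(T^{-2})$, by Freedman's inequality and a union bound.

*The cap is not reached for $x\notin U$.* Consider the samples from $x$ that are eligible to open blocks. By Facts 1(b) and 2, their conditional probabilities of being non-void sum to $\lesssim G^{k-1}/\eta$. Each opens at most $G$ blocks. The total is $\lesssim K/\eta$, so a suitable $\beta''$ suffices.

*Closed blocks have little mass.* Fix a phase, a hypothesis, and $(x,a)$ with $x\notin U\cup W$. We claim that
$$\sum_{S\subseteq W\text{ closed}}P_{b(S),\theta}(\text{non-void})\lesssim\eta+\sum_{S\subseteq W\text{ open}}1/N.\tag{10}$$
Suppose a closed $S$ has a non-void record. Add its observations to $\emptyset$ in order of first appearance. At some point we pass from an open $S'$ to a closed $S'\cup\{y\}$. The $S'$-record is then non-void with exit $y$.

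Let $n_0$ be the number of samples of $b(S')$ at the start of the phase, capped at $\lceil1/\eta\rceil$. The exit $y$ did not occur in its first $n_0$ samples, so its conditional probabilities in those samples sum to $\lesssim1$. By Fact 1(b), its probability under $\theta$ is $\lesssim1/\max\{1,n_0\}$.

A block with effective count $N\ge2$ has at least $N/2$ samples, as shown in Appendix A. The probability is therefore $\lesssim\eta+1/N$. Summing over $S'$ and $y\in W$ proves (10).

*There are few time-outs.* For $z\notin U$, a set $S\ni z$ and a cell $c$, consider an $S$-run from $z$ with tick limit $m/2$. Let $p'_{z,S,c}$ be the probability, at the center of the cell, that it visits all of $S$ and times out. Under one policy these events are disjoint for different $S$. As in Fact 2, $\sum p'_{z,S,c}\lesssim MK$.

In each run or excursion of the algorithm, consider the first $\theta$-step at an observation $z\notin U$. Suppose a time-out occurs by step $T$. Since $U$ is not refuted, this step exists and at most $m/2$ ticks precede it. The event just defined then occurs for some $S\subseteq W$. This refutes every superset of $S$, so each triple $(z,S,c)$ accounts for at most one time-out.

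There are $\lesssim MK/\eta$ triples with $p'>\eta$. By Fact 1(b), the others together have conditional probability $\lesssim\eta$ in each run. The number of time-outs is thus $\lesssim B+\eta T$, and $\Phi\lesssim MB$ still holds.

We can now repeat the proof of Theorem 2. For large $\beta$, inequality (10) and Fact 5 give $\hat Q\ge Q+\beta/(4T)$ for the functions in $\mathcal F$. This is the optimism used in Steps 1 and 4. In Step 2, $e_t$ becomes $\eta$ plus the sum over open blocks. That adds at most $\eta T=MB$ to $\mathcal E$, so (8) is unchanged. Steps 3 and 5 apply as written and give regret $\lesssim\tau R_0$. □

## 6 DISCUSSION

The bounds separate two costs of hidden state. The first is the cost of tuning the action probabilities. A counter with $n$ states can test a probability to precision about $1/n$, and a stay of $\tau$ steps can test it to precision about $1/\sqrt\tau$. Fact 1 shows that, up to logarithms, no hidden mechanism can demand finer tuning. This gives the factor $K$.

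The second is the cost of finding the ambiguous observations. A hidden bit lets the effect of a gate depend on the route by which it was reached. The agent must then search over combinations of routes and gates, whereas in an MDP it could learn about the two separately. This gives the factor $\min\{M^k,\tau\}$.

We have not determined exactly how the two costs combine. When $U$ is unknown, $n$ is large and $M\ge\tau$, the leading terms of Theorems 1 and 2 differ by a factor $\nu^{(A-1)/2}$. The matching rates also require $T$ to be large, although Theorem 3 does not. The powers of $\log T$ depend on $k$ and $A$, and the algorithm needs upper bounds on $k$ and $\tau$. It needs no bound on the number of hidden states, since it may take $n=\infty$.

## 7 Conclusion

Confounding two states can greatly reduce the payoff available to a memory-less agent. We have shown that the best payoff that remains can still be learned, globally and without state-estimation. When the ambiguous observations are few, the extra cost is polynomial in the number of states they conceal. We determined that cost up to logarithmic factors when their location is known, and also when their location is unknown and each conceals a bounded number of states.

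## A Accuracy of the block estimates

We use the following standard form of the inequality of Freedman (1975), obtained by a union bound over dyadic values of the variance. Consider $O(T)$ martingale differences bounded by $z$. With probability at least $1-p$, every partial sum has modulus at most
$$C\Big(\sqrt{v\log(T/p)}+z\log(T/p)\Big),$$
where $v$ is the corresponding sum of conditional variances. In particular, for nonnegative terms bounded by $\lesssim1$, their sum and the sum of their conditional means are each $\lesssim1$ plus the other.

**Proof of Fact 3:** The case $N=1$ is trivial. Let $N\ge2$, and write $\Sigma=\Sigma_N$, $\alpha_t=\alpha_{t,N}$ and $\phi=\phi(\theta)$.

The matrices only increase, so $\alpha_t\phi_t^\top\Sigma^{-1}\phi_t\le1/N$. Also $\alpha_t\le1$ and $\phi^\top\Sigma^{-1}\phi\le1/N$. It follows that
$$|\mu_t|\le\frac1N,\qquad\sum_t\mu_t^2\le\frac1N,\qquad\Big\|\sum_t\mu_t\phi_t-\phi\Big\|=T^{-2}\|\Sigma^{-1}\phi\|\le\frac1T.\tag{11}$$
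One feature is the constant 1, so $\sum_t\mu_t\ge1/2$. The block therefore has at least $N/2$ samples.

Fix $f$ with $|f|\le m$. In the cell, $\|\zeta\|_\infty\le1/2$. By Fact 1(a) and Cauchy's estimates, the Taylor coefficients of $P_{b,\theta}f$ in $\zeta$ are bounded by $3m$. So there is a vector $\xi$ with $\|\xi\|\lesssim1$ such that $|P_{b,\theta}f-\xi^\top\phi(\theta)|\lesssim2^{-m}$ throughout the cell. By (11),
$$\Big|\sum_t\mu_tP_{b,\theta_t}f-Pf\Big|\lesssim1/T.$$

The weights $\mu_t$ are not predictable. However, for fixed $N$ they depend on the future only through $v=\Sigma^{-1}\phi$, which has norm at most $T$. Take a $T^{-3}$-net of this ball. The logarithm of its size is $\lesssim1$.

For each net point $v'$, the weights $\alpha_t\phi_t^\top v'$, clipped to $[-1/N,1/N]$, are predictable. Apply Freedman's inequality to each net point, and use the one nearest $v$. Fact 1(b) gives $P_{b,\theta_t}f^2\lesssim Pf^2+e^{-m}$. With (11) and the preceding display, we obtain
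$$\Big|\sum_t\mu_tf(o_t)-Pf\Big|\lesssim\sqrt{Pf^2/N}+1/N.\tag{12}$$
A union bound makes (12) hold for all blocks, all $N$, all $f\in\mathcal F$, and the indicators of all non-void records.

For an indicator, (12) and the inequality $p-z\sqrt{p/N}\ge-z^2/(4N)$ show that truncation at zero changes the estimate by $\lesssim1/N$. There are at most $Mm^2$ records, so (3) follows.

We also have $|\hat P(o)-P(o)|\lesssim\sqrt{P(o)/N}+1/N$. Multiplying by $|F(o)|$, summing, and applying Cauchy–Schwarz gives (4). □

### A.1 Growth of the effective counts

**Proof of Fact 4:** The eigenvalues of $\Sigma_N$ are at least $T^{-2}$ and $\lesssim T$, and its dimension is $\lesssim1$. So $\log\det\Sigma_N$ grows by $\lesssim1$ in total.

Suppose $N_t<N$. At the earlier time, $\phi_t^\top\Sigma_N^{-1}\phi_t>1/N$. The determinant has not doubled since then, so the current matrix is at most twice the earlier one. Hence the current value $u$ of $\phi_t^\top\Sigma_N^{-1}\phi_t$ exceeds $1/(2N)$.

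The sample multiplies the determinant by $1+\min\{u,1/N\}\ge1+1/(2N)$. There are thus $\lesssim N$ samples with $N_t<N$.

Applying this at level $2N$ shows that $\lesssim N$ samples have $N_t=N$. That bound is trivial if $2N>T$. Summing over dyadic $N$ gives $\sum_t1/N_t\lesssim1$. □

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS*.

Azizzadenesheli, K., Lazaric, A., & Anandkumar, A. (2016). Reinforcement learning of POMDPs using spectral methods. *COLT*.

Baxter, J. & Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15, 319–350.

Dong, S., Van Roy, B., & Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Efroni, Y., Jin, C., Krishnamurthy, A., & Miryoosefi, S. (2022). Provable reinforcement learning with a short-term memory. *ICML*.

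Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Freidlin, M. I. & Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer.

Jaakkola, T., Singh, S. P., & Jordan, M. I. (1995). Reinforcement learning algorithm for partially observable Markov decision problems. *NIPS 7*.

Jaksch, T., Ortner, R., & Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 1563–1600.

Kearns, M., Mansour, Y., & Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS*.

Krishnamurthy, A., Agarwal, A., & Langford, J. (2016). PAC reinforcement learning with rich observations. *NIPS*.

Liu, Q., Chung, A., Szepesvári, C., & Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.

Müller, J. & Montúfar, G. (2022). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*.

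Peshkin, L. & Shelton, C. R. (2002). Learning from scarce experience. *ICML*.

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 181–211.

Vlassis, N., Littman, M. L., & Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4).

Whitehead, S. D. & Ballard, D. H. (1991). Learning to perceive and act by trial and error. *Machine Learning*, 7, 45–83.

Zamir, G., Zurek, M., & Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, Z. & Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

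Zhang, Z., Ji, X., & Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

Zhao, H., He, J., Zhou, D., Zhang, T., & Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.
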